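\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hiding Amounts Through Merge Avoidance and Mixing Services:\\ a Denomination Threshold under Sybil Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recipients of a batch of blockchain payments can try to hide their amounts by splitting them into coins and mixing the coins. Every coin costs a fee, so coins should be large. We ask how large they can be when coin values are public. Let the $n$ amounts be integers between $L$ and $U$, and let an observer control $t\le n-2$ recipients. Perfect privacy means that the observer learns nothing about the other amounts except their total. For $t=0$, it is known that $O(\log U)$ coins per recipient suffice on average. For $t\ge1$, we find a threshold at the denomination $D=\lfloor L/t\rfloor+1$. In every perfectly private scheme, even one with a trusted coordinator, each recipient holds fewer than $t$ coins larger than $D$ and needs at least $a/D-2t$ coins to receive an amount $a$, provided that the total does not rule out an amount of $L$. Conversely, if $n$ is even or $t$ is odd, a perfectly private scheme pays $a$ with $a/D+O(t\log D)$ coins, apart from fewer than $D$ unit coins in the whole batch. If leakage $n^{-s}$ is tolerated, for a non-integer $s>1$, the threshold becomes $\lfloor L/\min\{t,\lceil s\rceil\}\rfloor+1$. This last result is for fixed $L,U,t,s$, large even $n$, and average amounts bounded away from $L$ and $U$.
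\end{abstract}

\section{Introduction}

In cryptocurrencies such as Bitcoin, anyone can read the value of every coin. Two defenses are available without changing the currency. Under \emph{merge avoidance}~\cite{hearn}, a payment arrives as several coins at unrelated addresses. Under \emph{mixing}~\cite{maxwell}, the coins of many users are issued together, so that their owners cannot be read off the transaction graph. Both defenses create coins, and every coin costs a fee.

Simoes, Ferreira, Menasche and Campos~\cite{simoes} studied the limits of the two defenses separately. They showed that minimizing the number of transactions under merge avoidance is NP-hard, and that a class of reward schemes for mixing cannot deter fake identities, or \emph{Sybils}. Behind their work lies a question that neither result answers: how many coins does privacy require when Sybils are present?

Consider their example of a shop that pays Alice and her colleagues in one batch. The total payroll is public, but the salaries should stay secret. Grant the shop an ideal mixer, so that the blockchain shows only an unordered list of coin values. An outsider is easily defeated, because there is a short list that can be dealt out to match any salaries with that total. Now suppose that one of the recipients works for the observer, who thereby learns which coins went to that recipient. We show that this alone raises the cost from logarithmic to linear in the amounts, and we determine the slope.

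For instance, let the amounts range from $0.01$ to $10$ BTC, counted in satoshis, and require perfect privacy. Without Sybils, fewer than $23$ coins per recipient suffice on average. With one Sybil, a recipient of $10$ BTC needs $1{,}000$ coins, and with ten Sybils at least $9{,}982$, whenever the total is compatible with someone receiving the minimum. For an even number of recipients, our scheme resists ten Sybils with at most $10{,}186$ coins each, if up to $0.001$ BTC of the whole batch is left as a fee. Table~\ref{tab:results} gives the general picture.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
Sybils & leakage & threshold $D$ & coins in the batch\\
\hline\hline
none & $0$ & none & at most $n\ln U+n+1$ (known)\\
\hline
$t\ge1$ & $0$ & $\lfloor L/t\rfloor+1$ & $T/D\pm O(n)$\\
\hline
$t\ge1$ & $n^{-s}$ & $\lfloor L/\min\{t,\lceil s\rceil\}\rfloor+1$ & $T/D\pm O(n)$\\
\hline
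\end{tabular}
\caption{Cost of privately paying $n$ amounts in $[L,U]$ with total $T$. The last two rows give the optimum, with constants that depend on $L$ and $t$ but not on $U$. The second row assumes $t\le n-2$, $n(t+1)$ even and $T\le L+(n-1)U$. The third assumes fixed $L,U,t$, a fixed non-integer $s>1$, large even $n$, and $T/n$ bounded away from $L$ and $U$.}
\label{tab:results}
\end{table}

\medskip\noindent\textbf{Prior art. }
Mixing of unequal amounts by splitting outputs was proposed by Maurer et al.~\cite{maurer} and is supported by WabiSabi~\cite{wabisabi}. Its privacy is usually assessed by enumerating the ways in which coins could be assigned to users, and Gavenda et al.~\cite{gavenda} describe the estimation of the privacy gain as unsolved. The case without Sybils is the generating partition problem of Jones and Carlsson~\cite{jones}.

The closest cryptographic work is the split-and-mix protocol of Ishai et al.~\cite{ikos}, in which users independently split elements of a finite group into anonymous shares. Balle et al.~\cite{balle} and Ghazi et al.~\cite{ghazi} sharpened its analysis, and the latter proved lower bounds for one-round protocols. We use their notion of statistical privacy. Our shares are positive integers, however, and a coordinator who knows all the inputs may correlate them arbitrarily, so those lower bounds do not apply.

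Our construction builds on Chaum's dining cryptographers~\cite{chaum}, and on the use of randomly relabeled sparse graphs for secure aggregation~\cite{bell}. Our lower bound is a degree argument in the tradition of Minsky and Papert~\cite{minsky}.

\medskip\noindent\textbf{Contributions. }
We prove three results, which concern the denominations
\[
D_k=\lfloor L/k\rfloor+1 .
\]

\textit{\textbf{Perfect privacy with coins of value $D_t$: }}
for $1\le t\le n-2$ and $n(t+1)$ even, we give a scheme that is perfectly private against $t$ Sybils. It pays each amount in coins of value $D_t$, except for a part whose value is bounded independently of $U$ (Theorem~\ref{thm:scheme}).

\textit{\textbf{An impossibility result for larger coins: }}
in that range of $t$, and for totals up to $L+(n-1)U$, no perfectly private scheme ever gives a recipient $t$ coins larger than $D_t$ (Theorem~\ref{thm:impossible}). The bound holds for every recipient of every such batch, whatever the routes, fees or cryptography used by the service.

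\textit{\textbf{The effect of leakage: }}
under the assumptions of the last row of Table~\ref{tab:results}, leakage $n^{-s}$ caps the effective number of Sybils at $\lceil s\rceil$ (Theorem~\ref{thm:leak} and Corollary~\ref{cor:stairs}).

\section{Merge Avoidance}

There are $n\ge3$ recipients. Their amounts are integer multiples of the smallest unit of currency, and lie between two public integers $1\le L<U$. We model a service only by the coins that it finally delivers.

\begin{definition}[Splitting scheme]
A \emph{batch} is a vector $a\in\{L,\dots,U\}^n$, and its \emph{total} is $T=\sum_i a_i$. A \emph{scheme} maps every batch to a random tuple of \emph{wallets} $(X_1,\dots,X_n)$. The wallet $X_i$ is a multiset of positive integers, called \emph{coins}, whose sum is at most $a_i$. The scheme is \emph{exact} if this sum always equals $a_i$. The \emph{pool} is the multiset union of the wallets.
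\end{definition}

\begin{definition}[Privacy]
The \emph{view} of a set $S$ of recipients consists of the pool and the wallets $(X_i)_{i\in S}$. A scheme is \emph{$(t,\varepsilon)$-private} if, whenever $|S|\le t$ and two batches have the same total and agree on $S$, the two views of $S$ are within total variation distance $\varepsilon$. We call $\varepsilon$ the \emph{leakage}, and privacy is \emph{perfect} if $\varepsilon=0$.
\end{definition}

For $t=0$ a greedy scheme suffices (see~\cite{jones}). While the unpaid total $T'$ is positive, issue a coin of value $\lceil T'/n\rceil$ to a recipient who is owed the most. The pool then depends only on $T$. Each step multiplies $T'$ by at most $1-1/n$, so $T'\le n$ after $\lceil n\ln U\rceil$ steps. The pool therefore has at most $n\ln U+n+1$ coins.

\subsection*{Private Splitting with Large Coins}

The greedy scheme fails against Sybils, because the coins dealt to one recipient depend on what the others are owed. We keep the pool fixed and randomize the deal. Pairs of recipients share small kits of change, and everything else is paid in a single denomination.

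\begin{theorem}\label{thm:scheme}
Let $k\ge1$ and $D=D_k$. In each case below there is an exact scheme that always satisfies
\begin{equation}\label{eq:upper}
|X_i|\le \frac{a_i}{D}+(k+1)\lceil\log_2D\rceil+u_i ,
\end{equation}
where the $u_i\ge0$ count extra unit coins and $\sum_i u_i<D$.
\begin{enumerate}
\item[(a)] If $k\le n-2$ and $n(k+1)$ is even, the scheme is $(k,0)$-private.
\item[(b)] If $t\ge k\ge2$ are fixed and $n$ is even and large enough, the scheme is $(t,O(n^{-k}))$-private, with a constant that depends only on $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $T-nL<D$, give recipient $i$ one coin of value $L$ and $u_i=a_i-L$ unit coins. This satisfies~\eqref{eq:upper}. It is perfectly private, since the pool depends only on $T$ and each wallet only on its owner's amount. Assume from now on that $T-nL\ge D$.

Let $\ell=\lceil\log_2D\rceil$. A \emph{kit} consists of the coins $2^j$, for $0\le j\le \ell-2$, and one coin of value $D-2^{\ell-1}$. For $D=1$ the kit is empty. A kit has $\ell$ coins and value $D-1$. For every $x\in\{0,\dots,D-1\}$ it has a part of value $x$, and we fix one such part.

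Let $G$ be a connected $(k+1)$-regular graph on the recipients, with its $N$ edges oriented arbitrarily. Let $\rho\in\{0,\dots,D-1\}$ be the residue of $T-N(D-1)$ modulo $D$. The scheme has three steps.
\begin{enumerate}
\item Give recipient $i$ a total of $a_i-L$ tickets, and draw $\rho$ of the $T-nL$ tickets uniformly without replacement. If $u_i$ of her tickets are drawn, she receives $u_i$ unit coins. She is still owed $b_i=a_i-u_i\ge L$.
\item Place one kit on each edge. Choose labels $x_e\in\{0,\dots,D-1\}$ uniformly among those that satisfy
\begin{equation}\label{eq:flow}
w_i:=\sum_{e\text{ leaving }i}x_e+\sum_{e\text{ entering }i}(D-1-x_e)\equiv b_i\pmod D\qquad\text{for all }i.
\end{equation}
The tail of $e$ receives the part of value $x_e$ of its kit, and the head receives the rest.
\item Give recipient $i$ a further $(b_i-w_i)/D$ coins of value $D$.
\end{enumerate}

We use the following fact. On a connected graph with $n'$ vertices and $N'$ edges, any prescribed net outflows that sum to zero modulo $D$ are realized by exactly $D^{N'-n'+1}$ labelings modulo $D$. Indeed, the labels outside a spanning tree are free, and they determine those on the tree. The congruences~\eqref{eq:flow} prescribe net outflows. These sum to zero because $\sum_ib_i=T-\rho\equiv N(D-1)$, so Step~2 is feasible. Step~3 is feasible because $b_i-w_i$ is a multiple of $D$ and
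\[
w_i\le(k+1)(D-1)\le L+D-1<b_i+D .
\]
The scheme is thus exact, and it satisfies~\eqref{eq:upper}.

The pool consists of $\rho$ unit coins, $N$ kits, and coins of value $D$ for the remainder, so it is a function of $T$. Let $S$ be a set such that $G-S$ is nonempty and connected. The law of $(u_i)_{i\in S}$ depends only on $T$ and $(a_i)_{i\in S}$. Condition on all the $u_i$, and consider a labeling of the edges that meet $S$ which satisfies~\eqref{eq:flow} at the vertices of $S$. The remaining congruences prescribe net outflows on $G-S$ that sum to zero. By the fact above, all such labelings have the same positive number of extensions. The labels that meet $S$ are therefore uniform on a set determined by $(b_i)_{i\in S}$. Hence the law of the view of $S$ depends only on $T$ and $(a_i)_{i\in S}$.

For~(a), let $G$ be a $(k+1)$-regular, $(k+1)$-connected graph on $n$ vertices. Harary~\cite{harary} constructed one whenever $2\le k+1\le n-1$ and $n(k+1)$ is even.

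For~(b), put $d=k+1\ge3$. As $n$ grows through even values, a random $d$-regular graph has the following two properties with probability tending to one. It is $d$-connected~\cite{wormald}, and every set $C$ of at most $n/2$ vertices has at least $\gamma|C|$ edges to its complement, where $\gamma>0$ depends only on $d$~\cite{bollobas}. Fix such a graph, and place the recipients on its vertices uniformly at random.

Fix $S$ with $|S|\le t$. If $G-S$ is disconnected, let $C$ be its smallest component. All outside neighbors of $C$ lie in $S$, so $\gamma|C|\le dt$. There are at least $d$ such neighbors, since they separate the graph. There are $O(n)$ connected sets of size at most $dt/\gamma$, and any $d$ given vertices all belong to $S$ with probability at most $(t/n)^d$. Thus $G-S$ is disconnected with probability $O(n^{1-d})=O(n^{-k})$. The placement is independent of the batch, and every other placement leaks nothing to $S$.
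\end{proof}

\noindent\textbf{Unit coins and parity. }
The extra unit coins are worth less than one coin of value $D$ in total. They can be left to the miner as a fee, with no change to the privacy proof. If $n$ is odd and $t\le n-2$ is even, then $t\le n-3$, and part~(a) with $k=t+1$ gives perfect privacy against $t$ Sybils with denomination $D_{t+1}$.

\section{Mixing Services}

A mixing service may route funds through many intermediaries, split and merge them repeatedly, and charge random fees. Whatever it does, an observer sees at least the final pool and the wallets of its own Sybils. Lower bounds for schemes therefore apply to every service whose final outputs are visible and belong to the $n$ recipients.

\begin{definition}[Fine wallets]
Fix $k\ge1$ and let $D=D_k$. The \emph{weight} of the wallet $X_i$ is
\[
Y_i=\sum_{c\in X_i}\left\lfloor\frac{c}{D+1}\right\rfloor .
\]
The wallet is \emph{$k$-fine} if $Y_i<k$.
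\end{definition}

A $k$-fine wallet has fewer than $k$ coins larger than $D$. Moreover, every coin satisfies $c\le D+(D+1)\lfloor c/(D+1)\rfloor$. A $k$-fine wallet of value $v$ thus has $v\le D|X_i|+(D+1)(k-1)$, and so
\begin{equation}\label{eq:lower}
|X_i|\ge \frac vD-2(k-1).
\end{equation}
Small amounts always produce fine wallets. Since $k(D+1)\ge L+k+1$,
\begin{equation}\label{eq:small}
a_i\le L+k\quad\Longrightarrow\quad Y_i<k .
\end{equation}

\subsection*{Impossibility Result}

Privacy forces~\eqref{eq:small} to extend to large amounts. The weight of one wallet equals the weight of the pool minus the weights of the other wallets. Its $k$th power is then a sum of terms, each of which can be observed with $k$ Sybils. This makes its $k$th moment a polynomial of degree at most $k$ in the owner's amount. For a suitable combination of moments, \eqref{eq:small} supplies $k+1$ roots.

\begin{theorem}\label{thm:impossible}
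Let $1\le k\le n-2$. Consider any $(k,\varepsilon)$-private scheme and any batch $a$ with total $T\le L+(n-1)U$. For every recipient $i$,
\[
\Pr[X_i\text{ is not $k$-fine}]\le 8\,\varepsilon\, n^kU^{2k+1}.
\]
In particular, if privacy is perfect, then with probability one every wallet has fewer than $k$ coins larger than $D_k$. If the scheme is also exact, then $|X_i|\ge a_i/D_k-2(k-1)$ for every $i$.
\end{theorem}

The condition on $T$ says that the total is compatible with an amount of $L$. A larger total reveals that all amounts are at least $T-(n-1)U$, and that number then plays the role of $L$.

\begin{proof}
We may take $i=1$ and, by~\eqref{eq:small}, assume that $a_1>L+k$. Let
\[
q(y)=y(y-1)\cdots(y-k+1).
\]
On nonnegative integers, $q(y)=0$ for $y<k$ and $q(y)\ge k!$ for $y\ge k$.

For every $j\in\{L,\dots,a_1\}$ we have $(n-1)L\le T-j\le(n-1)U$, so some batch of total $T$ gives amount $j$ to recipient~1. Fix one, and let $f(j)$ be the expectation of $q(Y_1)$ under it. Privacy for $S=\{1\}$ shows that any other such batch gives an expectation within $\varepsilon U^k$ of $f(j)$. By~\eqref{eq:small},
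\begin{equation}\label{eq:roots}
f(L)=f(L+1)=\dots=f(L+k)=0 .
\end{equation}

Write $\Delta f(j)=f(j+1)-f(j)$. We bound $\Delta^{k+1}f(j)$ for $L\le j\le a_1-k-1$. Let $B=\{2,\dots,k+2\}$. The number $T-j-k-1$ lies between $(n-1)L$ and $(n-1)U-k-1$. It is therefore a sum of amounts $c_2,\dots,c_n\in\{L,\dots,U\}$ with $c_l<U$ for all $l\in B$. For each $I\subseteq B$, define a batch $a^I$ of total $T$ by
\[
a^I_1=j+|I|,\qquad a^I_l=c_l+1\ \text{ for }l\in B\setminus I,\qquad a^I_l=c_l\ \text{ for all other }l\ge2 .
\]
Adding $l$ to $I$ moves one unit from recipient $l$ to recipient~1. For a function $\psi$ of the wallets, put
\[
A(\psi)=\sum_{I\subseteq B}(-1)^{k+1-|I|}\,\E_{a^I}[\psi].
\]
Grouping the sets $I$ by size gives
\begin{equation}\label{eq:difference}
\bigl|A(q(Y_1))-\Delta^{k+1}f(j)\bigr|\le2^{k+1}\varepsilon U^k .
\end{equation}

The total weight $Z=\sum_iY_i$ is a function of the pool, and
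\[
q(Y_1)=\prod_{r=0}^{k-1}\bigl((Z-r)-Y_2-\dots-Y_n\bigr).
\]
Expand this product into $n^k$ terms. Since $|Z-r|\le nU$ and $0\le Y_l\le U$, the maximum absolute values of the terms sum to at most $(2nU)^k$. Each term $\psi$ is a function of the view of a set $S\subseteq\{2,\dots,n\}$ with $|S|\le k$. As $|B|=k+1$, there is some $l\in B\setminus S$. For every $I\subseteq B\setminus\{l\}$, the batches $a^I$ and $a^{I\cup\{l\}}$ agree on $S$, and they occur in $A(\psi)$ with opposite signs. Privacy gives $|A(\psi)|\le2^k\cdot2\varepsilon\max|\psi|$. Summing over the terms and using~\eqref{eq:difference}, we obtain
\[
|\Delta^{k+1}f(j)|\le\eta:=2^{k+2}\varepsilon(2nU)^k .
\]

By~\eqref{eq:roots}, the differences of $f$ of orders $0,\dots,k$ vanish at $L$. Summing $k+1$ times yields
\begin{equation}\label{eq:extrapolate}
f(a_1)\le\binom{a_1-L}{k+1}\max_j|\Delta^{k+1}f(j)|.
\end{equation}
Consequently,
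\[
\Pr[Y_1\ge k]\le\frac{U^{k+1}\eta}{k!\,(k+1)!}=\frac{4^{k+1}}{k!\,(k+1)!}\,\varepsilon n^kU^{2k+1}\le8\,\varepsilon n^kU^{2k+1},
\]
where we take $a$ itself as the batch that defines $f(a_1)$. The final assertion of the theorem follows from~\eqref{eq:lower}.
\end{proof}

With $k=t$, Theorems~\ref{thm:scheme}(a) and~\ref{thm:impossible} give the second row of Table~\ref{tab:results}. The two bounds match recipient by recipient, up to a term that does not depend on the amount.

\medskip\noindent\textbf{Coarser steps. }
The error term can be made independent of the unit of currency. For an integer $1\le h\le U$, run the proof with transfers of $h$ units, along the progression $a_1,a_1-h,\dots$. Its lowest $k+1$ terms in $[L,U]$ are at most $L+(k+1)h-1$. So~\eqref{eq:roots} holds for them if $D$ is replaced by $\lfloor(L+(k+1)h-1)/k\rfloor$. The weights and the number of steps are then at most $U/h$, which replaces $U$ in the bound. For $h=\lceil L/k\rceil$, the threshold is at most $3\lceil L/k\rceil$ and the error is at most $8\varepsilon n^k(kU/L)^{2k+1}$.

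\subsection*{The Effect of Leakage}

Theorem~\ref{thm:impossible} is informative when $\varepsilon\ll n^{-k}$. On the other side, for $k\ge3$, Theorem~\ref{thm:scheme}(b) allows the denomination $D_{k-1}$ at leakage $O(n^{1-k})$. We close this gap of a factor $n$ by letting many pairs of recipients trade at once.

\begin{theorem}\label{thm:leak}
Fix $k\ge1$, $L$, $U$ and $\beta>0$, and let $n$ be large enough. In every $(k,\varepsilon)$-private scheme and for every batch with $L+\beta\le T/n\le U-\beta$, the expected fraction of wallets that are not $k$-fine is $O(n^{k-1}\varepsilon)$. The constant depends only on $k,L,U,\beta$.
\end{theorem}

\begin{proof}
All batches in this proof have total $T$. We first symmetrize the scheme: permute the recipients uniformly at random, run the scheme, and undo the permutation. This preserves privacy. Let $m=\lfloor\beta n/(3U)\rfloor$, and assume $m\ge k+2$. By the condition on $T$, any choice of amounts for at most $3m$ recipients extends to a batch.

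By a \emph{monomial} we mean a product of weights $Y_i$. Symmetry and privacy give the following property.
\begin{quote}
$(*)$ Up to $O(\varepsilon)$, the expectation of a monomial of degree at most $k$ is determined by the exponents and the amounts of the recipients that appear in it.
\end{quote}

\emph{Claim.} Let $1\le r\le k$, let $i\ne l$, and let $\varphi$ be a monomial of degree at most $k-r$ that involves neither $i$ nor $l$. If the batches $a$ and $a'$ differ only at $i$ and $l$, then
\[
\delta:=\E_a[(Y_i+Y_l)^r\varphi]-\E_{a'}[(Y_i+Y_l)^r\varphi]=O(n^{r-1}\varepsilon).
\]

We prove the claim by induction on $r$. Choose a batch $b$ that agrees with $a$ on the recipients in $\varphi$ and has $m$ further disjoint pairs of recipients with amounts $(a_i,a_l)$. Obtain $b'$ by changing all these pairs to $(a'_i,a'_l)$. Let $V_g$ be the total weight of pair $g$, and let $W=V_1+\dots+V_m$. We evaluate $\E_b[W^r\varphi]-\E_{b'}[W^r\varphi]$ in two ways.

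First, $W$ equals $Z$ minus the weights of the recipients outside the pairs. Hence $W^r\varphi$ expands into terms, each of which is a function of the view of at most $k$ recipients outside the pairs. Their maximum absolute values sum to $O(n^r)$. By privacy, the difference is $O(n^r\varepsilon)$.

Second, expand $W^r$ in the $V_g$. By $(*)$, the $m$ terms $V_g^r\varphi$ contribute $m\delta+O(n\varepsilon)$. For each $p$ with $2\le p\le r$, there are $O(n^p)$ terms that involve exactly $p$ pairs. In such a term, every pair has exponent at most $r-p+1<r$. Pass from $b$ to $b'$ by changing these $p$ pairs one at a time, and then all the other pairs together. In each of the first $p$ steps, expand the factors of the unchanged pairs into $O(1)$ monomials. The induction hypothesis then bounds the change in expectation by $O(n^{r-p}\varepsilon)$. The last step changes it by $O(\varepsilon)$, by $(*)$. All these terms together thus contribute $O(n^r\varepsilon)$. Comparing the two evaluations gives $m\delta=O(n^r\varepsilon)$, which proves the claim.

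Now define $q$, $f$, $B$, $a^I$ and $A$ as in the proof of Theorem~\ref{thm:impossible}, starting from a batch with $a_1=U$. That proof applies because every first amount in $\{L,\dots,U\}$ extends to a batch. Put $Z_0=Y_1+\sum_{l\in B}Y_l$. Then
\[
q(Y_1)=q\Bigl(Z_0-\sum_{l\in B}Y_l\Bigr)
\]
is a fixed linear combination of terms $Z_0^r\varphi$, where $\varphi$ is a monomial of degree at most $k-r$ in the weights of $B$. For each term, choose $l\in B$ that does not appear in $\varphi$. Write $Z_0$ as $Y_1+Y_l$ plus the remaining weights of $B$. The term becomes a fixed linear combination of expressions $(Y_1+Y_l)^{r'}\varphi'$, where $\varphi'$ has degree at most $k-r'$ and involves neither $1$ nor $l$. Pair $a^I$ with $a^{I\cup\{l\}}$ and apply the claim, or $(*)$ if $r'=0$. This gives $A(q(Y_1))=O(n^{k-1}\varepsilon)$. By~\eqref{eq:difference} and the summation that led to~\eqref{eq:extrapolate}, we have $f(j)=O(n^{k-1}\varepsilon)$ for all $j\in\{L,\dots,U\}$.

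Finally, we return to the original scheme. Let $\pi_i(j)$ be the probability that $Y_i\ge k$ under some fixed batch with $a_i=j$. By privacy, another choice of batch changes it by at most $\varepsilon$. Symmetrization makes recipient~1 play a uniformly random role, so $\frac1n\sum_i\pi_i(j)\le f(j)+\varepsilon$. For any batch $a$, the expected fraction of wallets that are not $k$-fine is therefore at most
\[
\varepsilon+\frac1n\sum_i\pi_i(a_i)\le\varepsilon+\sum_{j=L}^U\bigl(f(j)+\varepsilon\bigr)=O(n^{k-1}\varepsilon).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:stairs}
Fix $L$, $U$, $t\ge1$, $\beta>0$ and a non-integer $s>1$. Let $k=\min\{t,\lceil s\rceil\}$ and $D=D_k$, and let $n$ be even and large enough. Some exact $(t,n^{-s})$-private scheme always uses at most
\[
T/D+n(k+1)\lceil\log_2D\rceil+D
\]
coins. Every exact $(t,n^{-s})$-private scheme uses at least $T/D-2kn$ coins in expectation, on every batch with $L+\beta\le T/n\le U-\beta$.
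\end{corollary}

\begin{proof}
If $k=t$, the upper bound is Theorem~\ref{thm:scheme}(a). Otherwise $k\ge2$ and $k>s$, and Theorem~\ref{thm:scheme}(b) applies. For the lower bound, $k-1<s$, so by Theorem~\ref{thm:leak} only $o(n)$ wallets fail to be $k$-fine in expectation. Summing~\eqref{eq:lower} over the other wallets gives at least $T/D-2(k-1)n-o(n)$ coins.
\end{proof}

Simoes et al.\ suggest two ways around their own impossibility result: relaxing its assumptions, such as the zero-sum condition, and adding security measures. We examine both for perfect privacy.

\medskip\textit{\textbf{Fees and subsidies.}}
Theorem~\ref{thm:impossible} assumes only that wallet $i$ is worth at most $a_i$. Burning money or charging random fees therefore does not raise the threshold. If the service may add up to $F$ units to each wallet, then~\eqref{eq:small} holds with $D=\lfloor(L+F)/t\rfloor+1$, and the same proof applies with that denomination.

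\medskip\textit{\textbf{A trusted reserve.}}
A party that holds spare coins and cannot be corrupted removes the obstruction. It creates $n$ coins of each power of two up to $U$, pays every recipient in binary, and keeps the rest. The pool is then constant, and each wallet depends only on its owner's amount. Liquidity providers that may be among the $t$ Sybils do not help, however rich they are. Their weights join $Y_2,\dots,Y_n$ in the expansion of $q(Y_1)$, and the proof for $\varepsilon=0$ is unchanged.

\medskip\textit{\textbf{Discussion.}}
Our results concern the amounts in one batch. They do not cover currencies that encrypt values, or the information that recipients reveal by later merging their coins. Weaker requirements, such as differential privacy, may allow cheaper schemes. Within our model, the additive terms in~\eqref{eq:upper} and~\eqref{eq:lower} do not match. We have also not determined the exact threshold when $n$ is odd and $t$ is even, or, in general, when $s<1$ or $s$ is an integer.

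\end{document}
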